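\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exl}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Calibration without Introspection:\\ The Posteriors that Agree with a Prior One Event at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent is calibrated if, for each event separately, the prior probability of the event given her posterior probability of it equals that posterior probability. Bayesian agents are calibrated. Gaifman found a three-state agent who is calibrated but not Bayesian, and in discrete models cycles of his kind are known to be the only exception. This paper classifies all calibrated agents with countably additive beliefs on a standard Borel state space. The probability that such an agent assigns to her own type is almost surely one of $1,\frac12,\frac13,\dots$ or $0$, and this number fixes the form of her posterior. At $1$ she is Bayesian. At $1/k$ with $k\geq 2$ her posterior is uniform on $k$ points of an orbit of a measure-preserving map, chosen by a random replacement rule. At $0$ she averages Bayesian posteriors along a measure-preserving semiflow with exponential weights. Every case occurs, and the posteriors determine the dynamics. It follows that the probability-one belief of such an agent is almost surely introspective if and only if her ex-ante and ex-post values agree in every finite decision problem.
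\end{abstract}

\section{Introduction}

An agent in an epistemic model has a prior over the states and, at each state, a posterior. The two are usually tied together by Bayes' rule, which can itself be derived from consistency conditions. Fukuda \cite{Fukuda} uses three. The prior is the average of the posteriors (Invariance), each posterior is carried by the information set (Entailment), and the posterior does not vary over the information set (Self-Evidence of Beliefs). If information sets have positive prior probability, these conditions force them to form a partition almost surely, and they force the posteriors to be Bayes conditional probabilities. Fukuda closes by asking what link between prior and posteriors would leave room for non-partitional information.

There is a classical candidate that makes no assumption of introspection. Fix an event, and collect the states at which the agent gives it probability $p$. The prior probability of the event given this collection should be $p$. If this holds for every event, we call her \emph{calibrated}. Calibration implies Invariance, and it is the usual standard for a forecaster.

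Gaifman \cite{Gaifman} noticed that calibration does not imply Bayes' rule. Put three equally likely states on a cycle, and let the agent divide her belief equally between the true state and the next one. She is calibrated, although she gives probability only $\frac12$ to having the beliefs that she has. Stalnaker \cite{Stalnaker} suspected that this example is a mere loophole. Working with discrete models, Gallow \cite{Gallow} confirmed that such cycles are the only exception.

The main result of this paper (Theorem \ref{thm:main}) finds all calibrated agents when the state space is standard Borel and beliefs are countably additive. Gaifman's example turns out to be the second term of an infinite sequence. Let $\kappa$ be the probability that the agent assigns to her own type. Calibration forces $\kappa$ to equal $1/k$ almost surely, for some $k\in\{1,2,\dots,\infty\}$ that may depend on the state. The agent is certain of $k$, and $k$ determines how her posteriors are formed.
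\begin{itemize}
\item If $k=1$, she is Bayesian.
\item If $2\le k<\infty$, she behaves as if the state evolved in discrete time and she kept a list of $k$ states. In each period the current state enters the list, the previous state stays, and one of the other entries is dropped at random. Her posterior is uniform on the list.
\item If $k=\infty$, she behaves as if her signal evolved in continuous time and she averaged past Bayesian posteriors with exponential weights.
\end{itemize}
Conversely, every agent of these kinds is calibrated. The model has no time in it, and the dynamical system is recovered from the posteriors.

Here is an instance with $k=3$. Draw $\omega$ uniformly from $[0,1)$, let $n(\omega)$ be the position of the first $1$ in its binary expansion, and give probability $\frac13$ to each of
\[
\omega,\qquad 2\omega \bmod 1,\qquad 2^{n(\omega)+1}\omega \bmod 1 .
\]
These posteriors are calibrated on every Borel set.

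Three implications follow. First, a calibrated agent is Bayesian as soon as she almost surely finds her own type more likely than not (Corollary \ref{cor:half}). Second, an atomic prior rules out every $k\geq3$, which explains why discrete models show only Gaifman's cycles (Corollary \ref{cor:discrete}). Third, for a calibrated agent, almost-sure introspection of probability-one belief is equivalent to the equality of ex-ante and ex-post values in all finite decision problems (Corollary \ref{cor:value}). Both properties are strictly weaker than Bayes' rule. We also show that a version of the approximate agreement theorem survives under calibration (Proposition \ref{prop:agree}), while correlated equilibrium does not (Example \ref{ex:game}).

\subsection*{Related Literature}

The paper draws on three lines of work. The first derives Bayes' rule from consistency between prior and posteriors. Mertens and Zamir \cite{MZ} and Fukuda \cite{Fukuda} use conditions that make the agent certain of her type. Gaifman \cite{Gaifman} and Samet \cite{Samet} instead condition the prior on statements about her posteriors for several events at once. All these hypotheses lead to the case $k=1$.

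The second compares conditioning on one posterior probability with conditioning on the whole posterior. Philosophers speak of local and global deference. The closest result is Gallow's \cite{Gallow}, and Corollary \ref{cor:discrete} recovers his description of the exceptions. Weatherson \cite{Weatherson} shows that several finite-frame theorems about deference fail on infinite frames. In machine learning, calibration on each subset of labels is studied as a relaxation of full multi-class calibration \cite{GHR}. There the forecasts concern a fixed set of labels. Here they concern all events, including events about the forecasts themselves, and the classification depends on this.

The third studies non-partitional information and the conflict it can create between ex-ante and ex-post evaluations \cite{DekelGul,Geanakoplos}. That literature usually takes Bayes' rule on each information set as given. Here the updating rule is derived.

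Two mathematical ideas are borrowed. The operators that arise for $k=\infty$ are Reynolds operators, which Rota \cite{Rota} represented as exponential averages, starting from an algebraic identity. Lemma \ref{lem:flow} follows his plan of recovering a semigroup from its resolvent. We also use the principle of R\'enyi and M\"onch that a simple point process is determined by its avoidance probabilities (see \cite{Kallenberg}). The main work lies in Lemmas \ref{lem:shape} and \ref{lem:finite}. They extract the possible shapes of a posterior from calibration on events alone, and then recover the replacement rule.

\section{An Epistemic Model}

\subsection{Prior, Posteriors, and Calibration}

A \emph{model} is a tuple $\langle\Omega,\Sigma,\mu,t\rangle$. The state space $\langle\Omega,\Sigma\rangle$ is standard Borel, the \emph{prior} $\mu$ is a countably additive probability measure, and the \emph{type mapping} $t:\Omega\times\Sigma\to[0,1]$ is a Markov kernel. Write $t(\omega)$ for the measure $t(\omega,\cdot)$, the \emph{type} at $\omega$, and $\sigma(t)$ for the $\sigma$-algebra generated by the functions $t(\cdot,E)$. For an event $E$ and a bounded measurable $f$, put
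\[
B^p(E):=\{\omega\mid t(\omega,E)\geq p\},\qquad Tf(\omega):=\int f\,dt(\omega).
\]
Unless another measure is named, ``almost surely'' (a.s.) and ``null'' refer to $\mu$.

The model is \emph{calibrated} if
\begin{equation}\label{eq:cal}
\mu(E\cap B^p(E))=\int_{B^p(E)}t(\omega,E)\,\mu(d\omega)\qquad\text{for all }E\in\Sigma\text{ and }p\in[0,1].
\end{equation}
Equivalently, $\mu(E\mid t(\cdot,E))=t(\cdot,E)$ a.s.\ for each $E$. The case $p=0$ of \eqref{eq:cal} is \emph{Invariance}.

Let $[t(\omega)]:=\{\omega'\mid t(\omega')=t(\omega)\}$. The probability that the agent assigns to her own type is the measurable function
\[
\kappa(\omega):=t(\omega,[t(\omega)]).
\]
For $k\in\{1,2,\dots,\infty\}$, let $\Omega_k:=\{\kappa=1/k\}$, where $1/\infty=0$. Entailment and Self-Evidence of Beliefs together imply $\kappa\equiv1$. Neither is assumed here.

An event $F$ is \emph{closed} if $t(\omega,F)=1$ for almost every $\omega\in F$. The \emph{restriction} of the model to a non-null closed event $F$ has state space $F$, prior $\mu(\cdot\mid F)$, and the same types. On the null set where $t(\omega,F)<1$, the type is reset to $\delta_\omega$.

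\subsection{Three Updating Rules}

\paragraph{Bayesian models.} A model is \emph{Bayesian} if $t(\cdot,E)=\mu(E\mid\sigma(t))$ a.s.\ for every event $E$.

\paragraph{Sample models.} Fix an integer $k\geq2$. Let $\varphi:\Omega\to\Omega$ preserve $\mu$, and let $J:\Omega\to\{1,\dots,k-1\}$ be uniformly distributed and independent of $\varphi$ under $\mu$. Think of $\varphi\omega$ as the state one period before $\omega$. Each state has a list $(\varphi_0\omega,\dots,\varphi_{k-1}\omega)$, obtained from the list of $\varphi\omega$ by deleting the entry with index $J(\omega)$ and placing $\omega$ in front:
\begin{equation}\label{eq:list}
\varphi_0\omega=\omega,\qquad
\varphi_j\omega=\begin{cases}\varphi_{j-1}(\varphi\omega)&\text{if }1\le j\le J(\omega),\\ \varphi_j(\varphi\omega)&\text{if }J(\omega)<j\le k-1.\end{cases}
\end{equation}
This recursion has an a.s.\ unique solution. Indeed, the labels $J(\varphi^n\omega)$, $n\geq0$, are independent and uniform. As \eqref{eq:list} is unfolded, the index never rises, and it falls whenever the label is $k-1$, so it a.s.\ reaches $0$. Distinct indices keep their strict order at each step. Hence $\varphi_j\omega=\varphi^{n_j(\omega)}\omega$ with $0=n_0<n_1=1<n_2<\dots<n_{k-1}$. The model is a \emph{$k$-sample model} if, for some such pair $(\varphi,J)$,
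\begin{equation}\label{eq:sample}
t(\omega)=\frac1k\sum_{j=0}^{k-1}\delta_{\varphi_j\omega}\qquad\text{a.s.}
\end{equation}
For $k=2$ the label is constant, $\varphi$ is any measure-preserving map, and $t(\omega)=\frac12(\delta_\omega+\delta_{\varphi\omega})$.

\paragraph{Lagged models.} Let $Z$ be a compact metric space and $\zeta:\Omega\to Z$ a measurable signal with law $\nu$. Let $\mu_z$ be a regular conditional probability of $\mu$ given $\zeta=z$. Let $(\theta_s)_{s\geq0}$ be a jointly continuous semiflow on $Z$ that preserves $\nu$. The model is \emph{lagged} if, for some such data,
\begin{equation}\label{eq:lag}
t(\omega)=\int_0^\infty e^{-s}\,\mu_{\theta_s\zeta(\omega)}\,ds\qquad\text{a.s.}
\end{equation}
A Bayesian model is lagged: take $\theta_s$ to be the identity and $\zeta=(t(\cdot,E_j))_j\in[0,1]^{\mathbb N}$, where $(E_j)$ is a countable algebra generating $\Sigma$.

\begin{prop}\label{prop:suff}
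Bayesian, sample, and lagged models are calibrated. Moreover, almost surely:
\begin{enumerate}
\item $\kappa=1$ in a Bayesian model;
\item $\kappa=1/k$ in a $k$-sample model if $k\geq3$, or if $k=2$ and $\varphi^2\omega\neq\omega$ a.s.;
\item in a lagged model, $\kappa(\omega)=1$ if $\zeta(\omega)$ is fixed by every $\theta_s$, and $\kappa(\omega)=0$ otherwise.
\end{enumerate}
\end{prop}

All proofs are in the Appendix.

\section{Results}

\subsection{Main Result and Uniqueness of the Dynamics}

The main result says that the three rules exhaust the calibrated models.

\begin{thm}\label{thm:main}
A model is calibrated if and only if the events $\Omega_1,\Omega_2,\dots,\Omega_\infty$ are closed, they cover $\Omega$ almost surely, and the restriction to each non-null $\Omega_k$ is
\begin{enumerate}
\item[(i)] Bayesian if $k=1$;
\item[(ii)] a $k$-sample model if $2\le k<\infty$;
\item[(iii)] a lagged model if $k=\infty$.
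\end{enumerate}
In case (ii), the model determines $\varphi$ and $J$ almost surely. In case (iii), almost every type is atomless, $\sigma(\zeta)=\sigma(t)$ up to null sets, and the model determines the action of the semiflow on $L^2(\sigma(t))$.
\end{thm}

We add four comments. First, every value of $k$ occurs (Examples \ref{ex:sample} and \ref{ex:clock}). By taking disjoint unions, every probability distribution on $\{1,2,\dots,\infty\}$ is the law of $1/\kappa$ in some calibrated model.

Second, many shapes of belief are compatible with calibration only through Bayes' rule. Almost every state whose type has two atoms of different masses, or has both an atom and an atomless part, lies in $\Omega_1$.

Third, the theorem answers Fukuda's question for the link \eqref{eq:cal}. On $\Omega_k$ with $2\le k<\infty$, let the information set $P(\omega)$ be the set of entries in the list of $\omega$. The resulting qualitative belief operator is $B^1$. Invariance, Entailment, and the Truth Axiom hold, and yet the information sets do not form a partition. Self-Evidence of Beliefs fails, and for $k\geq3$ the information sets are null.

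Fourth, $k=2$ differs from the later finite cases. For $k\geq3$ the label $J$ is non-constant and independent of $\varphi$, so $\varphi$ cannot be invertible.

\subsection{When Calibration Forces Bayes' Rule}

The gap between the two largest values of $\kappa$ gives the first corollary. Gaifman's example shows that its inequality must be strict.

\begin{cor}\label{cor:half}
A calibrated model is Bayesian if and only if $t(\omega,[t(\omega)])>\frac12$ almost surely.
\end{cor}

The next corollary places the discrete theory of \cite{Gallow} inside the classification.

\begin{cor}\label{cor:discrete}
In a calibrated model with a purely atomic prior, $\Omega_1\cup\Omega_2$ has probability one. Up to a null set, $\Omega_2$ is a disjoint union of finite cycles of $\varphi$. Each has length at least three, and the prior is uniform on each.
\end{cor}

\subsection{Introspection and the Value of a Decision Problem}

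A \emph{finite decision problem} is a finite family $(f_a)_a$ of bounded measurable payoff functions on $\Omega$. A \emph{plan} is a $\sigma(t)$-measurable choice of an action $a(\omega)$ that maximizes $Tf_a(\omega)$. The model is \emph{value consistent} if, for every finite decision problem and every plan,
\[
\int f_{a(\omega)}(\omega)\,\mu(d\omega)=\int\max_aTf_a(\omega)\,\mu(d\omega).
\]
The left side is the ex-ante value of the plan. The right side is the average of the agent's ex-post valuations of the actions she chooses.

\begin{cor}\label{cor:value}
For a calibrated model, the following are equivalent.
\begin{enumerate}
\item[(a)] Positive Introspection: for each event $E$, $B^1(E)\subseteq B^1B^1(E)$ almost surely.
\item[(b)] Negative Introspection: for each event $E$, $\neg B^1(E)\subseteq B^1(\neg B^1(E))$ almost surely.
\item[(c)] The model is value consistent.
\item[(d)] $\Omega_k$ is null for every finite $k\geq2$.
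\end{enumerate}
\end{cor}

Conditions (a) and (b) concern only what the agent is certain of, whereas (c) concerns all her expected payoffs. The classification is what connects them. The agent of Example \ref{ex:clock} satisfies all four conditions and assigns probability zero to her own type. Thus consistency between ex-ante and ex-post values does not require Bayes' rule.

\subsection{Interactive Beliefs}

Calibration alone preserves the bound of Neeman \cite{Neeman} in the approximate agreement theorem of Monderer and Samet \cite{MS}, provided that the posteriors are constant on the evident event itself.

\begin{prop}\label{prop:agree}
Let $\langle\Omega,\Sigma,\mu,t_i\rangle$ be calibrated for $i=1,2$, let $E$ be an event, and let $p\in(0,1]$. Suppose that a non-null event $C$ satisfies $C\subseteq B_i^p(C)$ and $t_i(\cdot,E)=r_i$ on $C$, for both $i$. Then $|r_1-r_2|\le1-p$.
\end{prop}

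Aumann's theorem that rational players with a common prior play a correlated equilibrium \cite{Aumann} does not extend. In Example \ref{ex:game} it fails even for value-consistent players.

\section{Concluding Remarks}

On a standard Borel space with countably additive beliefs, calibration allows exactly three kinds of updating: conditioning, sampling with random replacement, and exponential averaging of lagged posteriors. The probability that the agent assigns to her own type identifies which one she uses. Gaifman's cycles look isolated in discrete models because an atomic prior cannot support the other dynamics.

The proof uses additivity and exact calibration throughout. It does not cover the non-additive types that \cite{Fukuda} allows. It also leaves open whether an agent who is nearly calibrated on every event must be near one of the models of Theorem \ref{thm:main} in a suitable sense.

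\appendix
\section{Appendix}

\subsection{Preliminaries}

Let $X$ have law $\mu$. Given $X$, let $Y=Y_0,Y_1,Y_2,\dots$ be independent with law $t(X)$. Let $r(y,\cdot)$ be a regular conditional distribution of $X$ given $Y=y$.

Invariance says that $Y$ has law $\mu$. It has three consequences that we use freely. First, $T$ is a contraction of $L^2(\mu)$. Second, the complement of a closed event $F$ is closed, since
\[
\int_{F^c}t(\cdot,F)\,d\mu=\mu(F)-\int_Ft(\cdot,F)\,d\mu=0 .
\]
Third, every null event lies in a null event $N$ with $t(x,N)=0$ for all $x\notin N$. To obtain $N$, repeatedly add the states whose types charge the current event. By discarding $N$, we may assume that a property of almost every state holds at every state. Countable unions of closed events are closed.

\begin{lem}\label{lem:glue}
Suppose that countably many disjoint closed events cover $\Omega$ a.s. The model is calibrated if and only if its restriction to each non-null one is calibrated.
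\end{lem}

\begin{proof}
Calibration says that $\int(\one_E-T\one_E)\,h(T\one_E)\,d\mu=0$ for all events $E$ and all bounded Borel $h$. If $F$ is one of the closed events, then $T\one_{E\cap F}=\one_F\,T\one_E$ a.s. So the integral for $E\cap F$ is the part over $F$ of the integral for $E$.
\end{proof}

\begin{lem}\label{lem:count}
Let $E$ be an event and $k$ a positive integer such that $N:=k\,t(X,E)$ is a.s.\ an integer. Then \eqref{eq:cal} holds for $E$ and all $p$ if and only if $N-\one_E(X)$ and $N-\one_E(Y)$ have the same law.
\end{lem}

\begin{proof}
For $j\in\mathbb Z$, put $c_j:=\PP(X\in E,N=j)-\PP(Y\in E,N=j)$. The second term equals $\frac jk\PP(N=j)$, so \eqref{eq:cal} holds for $E$ exactly when every $c_j$ vanishes. Now
\[
\PP(N-\one_E(X)=j)-\PP(N-\one_E(Y)=j)=c_{j+1}-c_j ,
\]
and $c_j=0$ for $j>k$.
\end{proof}

The finite subsets of $\Omega$ form a standard Borel space: identify $\Omega$ with a Borel set of reals and list each set in increasing order. The law of a random finite set $\Xi$ is determined by the numbers $\PP(\Xi\subseteq E)$. Indeed, the sets $\{S\mid S\subseteq E\}$ form a $\pi$-system, and countably many of them separate points, so they generate the Borel $\sigma$-algebra.

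\begin{lem}\label{lem:sets}
In a calibrated model, for every $n\geq0$, the random sets
\[
\Xi_n:=\{X,Y_1,\dots,Y_n\}\quad\text{and}\quad\Xi_n':=\{Y_0,Y_1,\dots,Y_n\}
\]
have the same law. Repeated points are counted once.
\end{lem}

\begin{proof}
We have $\PP(\Xi_n\subseteq E)=\int\one_E(T\one_E)^n\,d\mu=\int(T\one_E)^{n+1}\,d\mu=\PP(\Xi'_n\subseteq E)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:suff}}

Consider the decision problem with a bounded payoff $f$ and a constant payoff $p\in\mathbb R$, and the plan that chooses $f$ exactly when $Tf\geq p$. Value consistency gives $\int_{\{Tf\geq p\}}(f-Tf)\,d\mu=0$ for all $p$. Hence value consistency implies
\begin{equation}\label{eq:rv}
\int(f-Tf)\,h(Tf)\,d\mu=0\qquad\text{for all bounded measurable }f\text{ and }h,
\end{equation}
and \eqref{eq:rv} implies calibration. The next lemma therefore proves the proposition for lagged models, and so for Bayesian ones.

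\begin{lem}\label{lem:lag}
In a lagged model:
\begin{enumerate}
\item[(a)] value consistency holds;
\item[(b)] $\sigma(\zeta)=\sigma(t)$ up to null sets, and the model determines the action of the semiflow on $L^2(\sigma(t))$;
\item[(c)] almost surely, $\kappa=1$ if $\zeta$ is a fixed point of the semiflow and $\kappa=0$ otherwise;
\item[(d)] every event $B^1(E)$ is closed.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Put $F_a(z):=\int f_a\,d\mu_z$, $G_a(z):=\int_0^\infty e^{-s}F_a(\theta_sz)\,ds$, and $G:=\max_aG_a$. Then $Tf_a=G_a\circ\zeta$ a.s. A plan is a.s.\ of the form $\hat a\circ\zeta$, where $\hat a(z)$ maximizes $G_a(z)$ for every $z$. For each $z$, the function
\[
u\mapsto G_a(\theta_uz)=e^u\int_u^\infty e^{-s}F_a(\theta_sz)\,ds
\]
is Lipschitz, with derivative $(G_a-F_a)(\theta_uz)$ for almost every $u$. Almost everywhere, the derivative of a finite maximum of Lipschitz functions equals that of each function attaining the maximum. Writing $F(z):=F_{\hat a(z)}(z)$, we get
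\[
G(\theta_1z)-G(z)=\int_0^1(G-F)(\theta_uz)\,du .
\]
Integration against the invariant measure $\nu$ gives $\int G\,d\nu=\int F\,d\nu$, which is value consistency. In particular, Invariance holds.

(b) The maps $U_s(g\circ\zeta):=g\circ\theta_s\circ\zeta$ form a strongly continuous semigroup of isometries of $L^2(\sigma(\zeta))$. Let $D$ be its generator. By \eqref{eq:lag}, $T$ restricts on this space to $\int_0^\infty e^{-s}U_s\,ds=(I-D)^{-1}$. The range of this operator is dense and consists of $\sigma(t)$-measurable functions. Since $t$ is a.s.\ a function of $\zeta$, the two $\sigma$-algebras agree up to null sets. The resolvent determines $D$, and $D$ determines $(U_s)$.

(c) The measure $\mu_z$ is carried by $\{\zeta=z\}$ for $\nu$-almost every $z$. So, given $X$, the signal $\zeta(Y)$ is distributed as $\theta_s\zeta(X)$ with $s$ standard exponential. By (b), $t$ and $\zeta$ are a.s.\ measurable functions of each other. Hence $\kappa(\omega)=\int_Re^{-s}\,ds$ a.s., where $R:=\{s\geq0\mid\theta_s\zeta(\omega)=\zeta(\omega)\}$. The set $R$ is stable under sums and non-negative differences. If it has positive Lebesgue measure, Steinhaus's theorem shows that it contains an interval $[0,\varepsilon)$, and then $R=[0,\infty)$.

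(d) Let $G(z):=\int_0^\infty e^{-s}\mu_{\theta_sz}(E)\,ds$. If $G(z)=1$, then $\mu_{\theta_sz}(E)=1$ for almost every $s$, so $G(\theta_sz)=1$ for every $s$. Now use the conditional law of $\zeta(Y)$ found in (c).
\end{proof}

Next, take a $k$-sample model and an event $E$. Put $N(\omega):=\sum_j\one_E(\varphi_j\omega)$ and $W:=\varphi X$. By \eqref{eq:list},
\[
N(X)-\one_E(X)=N(W)-\one_E(\varphi_{J(X)}W).
\]
Here $W$ has law $\mu$, and $J(X)$ is uniform and independent of $W$. So the laws of $N(X)-\one_E(\varphi_jX)$, averaged over $1\le j\le k-1$, give the law of $N(X)-\one_E(X)$. Including $j=0$ leaves this average unchanged, and the average over all $j$ is the law of $N(X)-\one_E(Y)$. Lemma \ref{lem:count} gives calibration.

If $k\geq3$, the label sequence is a.s.\ not eventually periodic, so the points $\varphi^n\omega$, $n\geq0$, are distinct. For $j\geq1$, the list of $\varphi_j\omega$ then omits $\omega$, and so $\kappa=1/k$. The same conclusion holds for $k=2$ when $\varphi^2\omega\neq\omega$. \qed

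\subsection{The Shape of a Calibrated Type}

\begin{lem}\label{lem:shape}
Let the model be calibrated, with $\kappa<1$ a.s. Let $F_\infty$ be the event that $t(x)$ is atomless. For finite $k\geq2$, let $F_k$ be the event that $t(x)$ is uniform on a set of $k$ points that contains $x$. These events are closed and cover $\Omega$ a.s.
\end{lem}

\begin{proof}
Put
\[
d(x):=t(x,\{x\}),\quad A:=\{d>0\},\quad L(a):=\{b\mid d(b)=d(a)\},\quad M:=\{(a,b)\mid d(a)\neq d(b)\}.
\]
Let $\rho$, $\rho'$, and $\tau$ be the laws of $(X,Y)$, $(Y,X)$, and $(Y_0,Y_1)$. The first three steps apply Lemma \ref{lem:sets} to three kinds of sets.

\emph{Step 1: one-point sets.} For an event $F$, compare the probabilities that $\Xi_n$ and $\Xi_n'$ consist of a single point of $F$:
\[
\E[\one_F(X)\,d(X)^n]=\E[\one_F(Y)\,t(X,\{Y\})^n]\qquad(n\geq0).
\]
Thus $(Y,t(X,\{Y\}))$ has the law of $(X,d(X))$, which is carried by the graph of $d$. Hence
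\begin{equation}\label{eq:mass}
t(X,\{Y\})=d(Y)\qquad\text{a.s.}
\end{equation}
So almost every type is purely atomic on $A$ and atomless on $A^c$, and each of its atoms $a$ has mass $d(a)$.

\emph{Step 2: two-point sets.} Write a two-point set on which $d$ is not constant as a pair $(a,b)$ with $\alpha:=d(a)>\beta:=d(b)$. By \eqref{eq:mass}, the cases $n=1$ and $n=2$ of Lemma \ref{lem:sets} give the following identities of measures on such pairs:
\[
\rho+\rho'=2\tau,\qquad(2\alpha+\beta)\rho+(\alpha+2\beta)\rho'=3(\alpha+\beta)\tau .
\]
For example, the term $(2\alpha+\beta)\rho$ collects the outcomes with $X=a$ and $(Y_1,Y_2)$ equal to $(a,b)$, $(b,a)$, or $(b,b)$. Eliminating $\tau$ gives $(\alpha-\beta)(\rho-\rho')=0$. By symmetry,
\begin{equation}\label{eq:sym}
\rho=\rho'=\tau\quad\text{on }M.
\end{equation}
So on the event $(Y_0,Y_1)\in M$, the pair $(Y_0,Y_1)$ has every almost-sure property of $(X,Y)$. Apply this to \eqref{eq:mass} and condition on $(X,Y_0)$. We find that, almost surely,
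\begin{equation}\label{eq:atoms}
\text{every atom $b$ of $t(X)$ with $d(b)\neq d(Y)$ is an atom of $t(Y)$ of the same mass.}
\end{equation}

\emph{Step 3: almost surely on $\{Y\in A\}$, the measures $t(X)$ and $t(Y)$ agree on $A^c$.} Fix events $E\subseteq A^c$ and $F\subseteq A$, and put $u:=t(\cdot,E)$. Consider the finite sets with exactly one point in $F$ and all other points in $E$. The probability that $\Xi_n$ is such a set is
\[
\int_F(u+d)^n\,d\mu+\E\Big[\one_F(Y)\,\one_E(X)\,\frac{(u(X)+d(Y))^n-u(X)^n}{d(Y)}\Big],
\]
where the two terms correspond to $X\in F$ and $X\in E$. For $\Xi_n'$ the probability is
\[
\E\Big[\one_F(Y)\,\frac{(u(X)+d(Y))^{n+1}-u(X)^{n+1}}{d(Y)}\Big].
\]
These are equal for all $F$ and $n$. Hence, for almost every $a\in A$, with $\alpha:=d(a)$, every polynomial $h$ satisfies
\[
\alpha\,h(u(a)+\alpha)=\int\Big[\big(u(x)+\alpha-\one_E(x)\big)h(u(x)+\alpha)-\big(u(x)-\one_E(x)\big)h(u(x))\Big]\,r(a,dx).
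\]
By uniform approximation, so does every continuous $h$ on $[0,2]$. Choose $h(s):=\cos(2\pi(s-u(a))/\alpha)$, which has period $\alpha$. The identity becomes $1=\int h(u(x))\,r(a,dx)$. Therefore $u(x)-u(a)\in\alpha\mathbb Z$ for $r(a,\cdot)$-almost every $x$.

Let $E$ range over a countable algebra generating the events in $A^c$, and apply the monotone class theorem. Almost surely on $\{Y\in A\}$, the signed measure $t(X)-t(Y)$ takes values in $d(Y)\mathbb Z$ on all events in $A^c$. It is atomless there, so each such event splits into finitely many pieces of total variation less than $d(Y)$. Hence it vanishes on $A^c$.

\emph{Step 4: almost surely on $\{Y\in A\}$, the measures $t(X)$ and $t(Y)$ agree outside $L(Y)$.} By \eqref{eq:atoms} and Step 3, $t(X)\le t(Y)$ outside $L(Y)$ on this event. By \eqref{eq:sym}, the expected masses are equal:
\[
\E[\one_A(Y)\,t(X,L(Y)^c)]=\tau\big(M\cap(A\times\Omega)\big)=\rho\big(M\cap(A\times\Omega)\big)=\E[\one_A(Y)\,t(Y,L(Y)^c)].
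\]
So the inequality is a.s.\ an equality.

\emph{Step 5: almost surely, if $t(X)$ has an atom $b$ with $d(b)\neq d(Y)$, then $t(Y)=t(X)$.} Step 4 applies to the pair $(X,Y_1)$. By \eqref{eq:sym}, it also applies to $(Y_0,Y_1)$ when this pair is in $M$. Given $(X,Y_0)$, the value $Y_1=b$ has positive probability. So both $t(X)$ and $t(Y)$ agree with $t(b)$ outside $L(b)$. On $L(b)\subseteq A$, \eqref{eq:atoms} gives $t(X)\le t(Y)$. Both are probability measures, so they are equal.

\emph{Step 6: conclusion.} Discard a null set so that the preceding steps hold conditionally on $X=x$ for every $x$, and so that $\kappa<1$ everywhere. If $t(x)$ had two atoms of different masses, Step 5 would give $\kappa(x)=1$.

Suppose that $t(x)$ has an atom and that $t(x,A^c)>0$. Step 5 gives $t(y)=t(x)$ for $t(x)$-almost every $y\in A^c$. Let $a$ be any atom of $t(x)$. Then $t(a)$ has an atom at $a$, and it agrees with $t(x)$ on $A^c$ by Step 3. Step 5 applied at $a$ gives $t(y)=t(a)$ for $t(x)$-almost every $y\in A^c$. Thus $t(a)=t(x)$, and again $\kappa(x)=1$.

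Both cases are excluded, so every type is atomless or uniform on a finite set. If $t(X)$ is uniform on $k$ points, then $d(Y)=1/k$. By Step 4, $t(Y)$ is carried by $\{d=1/k\}$, so it too is uniform on $k$ points. The event that the type is uniform on $k$ points is therefore closed. In the restriction to this event, $d(Y)=1/k$ a.s., so $d=1/k$ a.s.\ by Invariance. Thus $x$ is a.s.\ an atom of $t(x)$. The case $k=1$ would give $\kappa=1$. Finally, $F_\infty$ is closed because its complement is.
\end{proof}

\subsection{Types with Finite Support}

\begin{lem}\label{lem:finite}
Let the model be calibrated, with $\kappa<1$ a.s., and let $k\geq2$. Suppose that each $t(x)$ is uniform on a set $P(x)$ of $k$ points that contains $x$. Then $\kappa=1/k$ a.s., and the model is a $k$-sample model.
\end{lem}

\begin{proof}
Write $S(x):=P(x)\setminus\{x\}$.

\emph{Step 1: a coupling.} By Lemma \ref{lem:count}, the sets $S(X)$ and $P(X)\setminus\{Y\}$ avoid any given event with the same probability. Hence
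\begin{equation}\label{eq:delete}
S(X)\ \text{ and }\ P(X)\setminus\{Y\}\ \text{ have the same law.}
\end{equation}
Let $W$ have law $\mu$ and, given $W$, let $V$ be uniform on $S(W)$. The law of $P(X)\setminus\{Y\}$ is the mixture of the laws of $S(X)$ and $P(W)\setminus\{V\}$, with weights $1/k$ and $1-1/k$. By \eqref{eq:delete}, $P(W)\setminus\{V\}$ has the law of $S(X)$. Using the conditional distribution of $X$ given $S(X)$, we may therefore adjoin to $(W,V)$ a variable $X'$ of law $\mu$ with
\begin{equation}\label{eq:couple}
S(X')=P(W)\setminus\{V\}\qquad\text{a.s.}
\end{equation}

\emph{Step 2: a bound on the reverse kernel.} Given $(X,Y)$, let $R$ be uniform on $P(X)\setminus\{Y\}$, and put $Q:=P(X)\setminus\{R\}$. Equivalently, first draw $R$ uniformly from $P(X)$, and then $Y$ uniformly from $Q$. The event $\{R=X\}$ has probability $1/k$ and is independent of $X$. Conditional on it, $Q$ has the law of $S(X)$, which by \eqref{eq:delete} is the unconditional law of $Q$. So $\{R=X\}$ is independent of $Q$, and hence of $(Q,Y)$.

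For almost every $y$, the two measures $\PP(R=X,\,Q\in\cdot\mid Y=y)$ and $\frac1k\PP(Q\in\cdot\mid Y=y)$ therefore coincide. Evaluate them at a single set $S\ni y$ with $k-1$ points, and multiply by $k(k-1)$:
\[
k\,r(y,\{x'\mid S(x')=S\})=r(y,\{x'\mid S\subseteq P(x')\}).
\]
In particular, for almost every $y$ and every $x$ with $y\in S(x)$,
\begin{equation}\label{eq:rev}
k\,r(y,\{x\})\le r(y,\{x'\mid S(x)\subseteq P(x')\})\le1 .
\end{equation}

\emph{Step 3: possibility is antisymmetric.} Call $x$ and $y$ \emph{partners} if $y\in S(x)$ and $x\in S(y)$. Let $\Pi(y)\subseteq S(y)$ be the set of partners of $y$. Compute the probability that $X$ and $Y$ are partners by conditioning first on $Y$ and then on $X$:
\[
\int\sum_{x\in\Pi(y)}r(y,\{x\})\,\mu(dy)=\int\frac{|\Pi(x)|}{k}\,\mu(dx).
\]
By \eqref{eq:rev}, each summand on the left is at most $1/k$. So both inequalities in \eqref{eq:rev} are equalities for almost every $y$ and every $x\in\Pi(y)$. This says that a.s.\ $S(x)\subseteq P(X)$ for all $x\in\Pi(Y)$. Equivalently, for almost every $x'$,
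\begin{equation}\label{eq:drag}
S(x)\subseteq P(x')\quad\text{whenever }y\in P(x')\text{ and }x\in\Pi(y).
\end{equation}

Now work in the coupling \eqref{eq:couple}, on the event that $W$ has a partner $x$. Property \eqref{eq:drag} with $x'=y=W$ gives $S(x)\subseteq P(W)$. Since also $x\in P(W)$, we have $P(x)=P(W)$. We claim that $P(V)=P(W)$. This is clear if $V=x$. If $V\neq x$, then $V\in S(x)$. Since $W\in P(X')$, property \eqref{eq:drag} with $x'=X'$ and $y=W$ gives $V\in P(X')$. But $V\notin S(X')$, so $V=X'$, and \eqref{eq:couple} proves the claim.

Given $W$, each point of $S(W)$ is taken by $V$ with positive probability. So $\kappa(y)=1$ for almost every $y$ that has a partner. As $\kappa<1$ a.s., we may discard a null set so that no state has a partner. If $y\in S(x)$ and $t(y)=t(x)$, then $y$ is a partner of $x$. Hence $\kappa=1/k$.

\emph{Step 4: the map $\varphi$.} For each $x$, at most one $w\in S(x)$ satisfies $S(x)\subseteq P(w)$, because two such points would be partners. By \eqref{eq:couple}, $W$ is such a point for $X'$. So the point exists for almost every $x$. Call it $\varphi x$, and let $\psi x$ be the unique element of $P(\varphi x)\setminus S(x)$. Both maps are measurable, since they select from measurable finite lists by measurable conditions.

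We have $W=\varphi X'$ and $V=\psi X'$ a.s. Therefore $\varphi$ preserves $\mu$, and under $\mu$ the point $\psi x$ is uniform on $S(\varphi x)$ given $\varphi x$. Moreover,
\begin{equation}\label{eq:rec}
S(x)=\{\varphi x\}\cup\big(S(\varphi x)\setminus\{\psi x\}\big)\qquad\text{a.s.}
\end{equation}

\emph{Step 5: the label $J$.} Let $O(x):=S(x)\setminus\{\varphi^nx\mid n\geq1\}$. Since $\varphi x\notin S(\varphi x)$, equation \eqref{eq:rec} gives $O(x)=O(\varphi x)\setminus\{\psi x\}$. Taking expectations,
\[
\int|O|\,d\mu=\Big(1-\frac1{k-1}\Big)\int|O|\,d\mu .
\]
Thus $O(x)$ is a.s.\ empty: the orbit $\varphi x,\varphi^2x,\dots$ visits every point of $S(x)$. List these points in the order of their first visits as $\varphi_1x=\varphi x,\dots,\varphi_{k-1}x$, and put $\varphi_0x:=x$. Define $J(x)$ by $\psi x=\varphi_{J(x)}(\varphi x)$. By Step 4, $J$ is uniform on $\{1,\dots,k-1\}$ and independent of $\varphi$.

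For a point of $S(x)$ other than $\varphi x$, the first visit from $x$ comes exactly one step later than the first visit from $\varphi x$. So these points are in the same order in both lists. With \eqref{eq:rec}, this is the recursion \eqref{eq:list}, and \eqref{eq:sample} follows.
\end{proof}

\subsection{Atomless Types}

We use the Lumer--Phillips theorem in the following form \cite[Chapter II]{EN}. Let $D$ be a densely defined operator on a real Hilbert space such that $\langle Dg,g\rangle\le0$ on its domain and $I-D$ is surjective. Then $D$ generates a strongly continuous contraction semigroup $(U_s)$, and $(I-D)^{-1}=\int_0^\infty e^{-s}U_s\,ds$.

\begin{lem}\label{lem:flow}
A model that satisfies \eqref{eq:rv} is lagged. In particular, a calibrated model whose types are a.s.\ atomless is lagged.
\end{lem}

\begin{proof}
If types are atomless, then $X,Y_0,Y_1,\dots$ are a.s.\ distinct. For bounded $f$, take the expectation of the product of $f$ over each of the two sets in Lemma \ref{lem:sets}. This gives $\int f(Tf)^n\,d\mu=\int(Tf)^{n+1}\,d\mu$ for all $n\geq0$, which implies \eqref{eq:rv}. It remains to prove the first statement. By continuity of $T$, \eqref{eq:rv} extends to all $f\in L^2(\mu)$ and all Lipschitz $h$.

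\emph{Step 1: the range of $T$.} Let $H$ be the closure of the range of $T$. With $h(s)=s$ we get $\langle f,Tf\rangle=\|Tf\|^2$, and polarization gives
\[
\langle f,Tg\rangle+\langle Tf,g\rangle=2\langle Tf,Tg\rangle .
\]
The first identity shows that $H^\perp\subseteq\ker T$, and the second gives the reverse inclusion. For $g\in\ker T$, subtract \eqref{eq:rv} for $f$ from \eqref{eq:rv} for $f+g$. This gives $\int g\,h(Tf)\,d\mu=0$. Hence $\cos(Tf)$ and $\sin(Tf)$ lie in $H$ for every bounded $f$. These functions span an algebra that contains the constants and generates $\sigma(t)$. So $H=L^2(\sigma(t))$.

\emph{Step 2: the semigroup.} On $H$, the operator $T$ is injective and has dense range. Define $D(Tf):=Tf-f$ for $f\in H$. Then $(I-D)Tf=f$ and $\langle Dg,g\rangle=0$. Thus $D$ generates a contraction semigroup $(U_s)$ on $H$, and $T=\int_0^\infty e^{-s}U_s\,ds$ on $H$.

For $g$ in the domain of $D$, the function $U_sg$ stays in that domain. So for $h\in\{\cos,\sin\}$, \eqref{eq:rv} gives
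\[
\frac d{ds}\int h(U_sg)\,d\mu=\int h'(U_sg)\,DU_sg\,d\mu=0 .
\]
By density, $\int e^{iU_sg}\,d\mu=\int e^{ig}\,d\mu$ for all $g\in H$. Since $U_s$ is linear, it preserves joint characteristic functions, and hence the joint law of any countable family in $H$. Applying this to the family $\Phi(g_1,g_2,\dots),g_1,g_2,\dots$, where $\Phi$ is bounded and Borel, we obtain
\begin{equation}\label{eq:hom}
U_s\,\Phi(g_1,g_2,\dots)=\Phi(U_sg_1,U_sg_2,\dots).
\end{equation}

\emph{Step 3: the semiflow.} Let $(E_j)$ be a countable algebra generating $\Sigma$, and put $g_j:=T\one_{E_j}$. Then $Dg_j=g_j-\mu(E_j\mid\sigma(t))$ takes values in $[-1,1]$. As $U_s$ preserves laws, $U_sg_j\in[0,1]$ a.s., and
\[
|U_sg_j-U_{s'}g_j|=\Big|\int_{s'}^sU_uDg_j\,du\Big|\le|s-s'|\qquad\text{a.s.}
\]
Let $Z$ be the space of sequences of $1$-Lipschitz functions $[0,\infty)\to[0,1]$, with the topology of pointwise convergence. It is compact and metrizable, and the time shift $\theta_s$ is a continuous semiflow on it. Define $\zeta(\omega)_j(s):=U_sg_j(\omega)$ for rational $s$, using $\sigma(t)$-measurable versions, and extend by continuity. On the exceptional null set, give $\zeta$ a fixed value. By strong continuity, $\zeta_j(s)=U_sg_j$ a.s.\ for each real $s\geq0$.

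The coordinates at $s=0$ generate $\sigma(t)$, so $\sigma(\zeta)=\sigma(t)$ up to null sets. By \eqref{eq:hom}, $U_s(F\circ\zeta)=F\circ\theta_s\circ\zeta$ for every bounded Borel $F$ on $Z$. In particular, $\theta_s$ preserves the law of $\zeta$. Since $T$ vanishes on $H^\perp$,
\[
t(\cdot,E_j)=T\big[\mu(E_j\mid\sigma(\zeta))\big]=\int_0^\infty e^{-s}\mu_{\theta_s\zeta(\cdot)}(E_j)\,ds\qquad\text{a.s.}
\]
for every $j$. This proves \eqref{eq:lag}.
\end{proof}

\subsection{Proofs of the Results in Section 3}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Sufficiency follows from Proposition \ref{prop:suff} and Lemma \ref{lem:glue}. For necessity, let the model be calibrated. Since $\kappa$ depends on the state only through its type, $\Omega_1$ is closed, and so is its complement. In the restriction to $\Omega_1$ we have $t(Y)=t(X)$ a.s. So, for $G\in\sigma(t)$,
\[
\int_Gt(\cdot,E)\,d\mu=\PP(X\in G,Y\in E)=\PP(Y\in G\cap E)=\mu(G\cap E).
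\]
This restriction is therefore Bayesian.

If the complement of $\Omega_1$ is non-null, Lemma \ref{lem:shape} divides it into the closed events $F_2,F_3,\dots,F_\infty$. Each non-null one carries a calibrated model by Lemma \ref{lem:glue}, and restriction changes $\kappa$ only on a null set. By Lemma \ref{lem:finite}, the model on $F_k$ is a $k$-sample model with $\kappa=1/k$. By Lemma \ref{lem:flow}, the model on $F_\infty$ is lagged. There $\kappa<1$, so $\kappa=0$ by Lemma \ref{lem:lag}(c). Hence $F_k=\Omega_k$ up to null sets for $2\le k\le\infty$.

Uniqueness in (iii) is Lemma \ref{lem:lag}(b). In (ii) it is immediate for $k=2$. Let $k\geq3$, take any representation $(\varphi,J)$, and define $P$ and $S$ as in Lemma \ref{lem:finite}. The points $\varphi^n\omega$ are a.s.\ distinct, so the list of $\varphi^n\omega$ omits $\varphi\omega$ when $n\geq2$. Thus $\varphi\omega$ is the only $w\in S(\omega)$ with $S(\omega)\subseteq P(w)$. This determines $\varphi$. The orbit determines the order of each list, and $J$ is the index of the deleted entry.
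\end{proof}

Corollary \ref{cor:half} is immediate from the theorem and Proposition \ref{prop:suff}.

\begin{proof}[Proof of Corollary \ref{cor:discrete}]
By Invariance, almost every type is carried by the countably many atoms of $\mu$. So $\Omega_\infty$ is null. A $k$-sample model with $k\geq3$ carries an infinite sequence of independent, uniform, non-constant labels, so its prior is atomless. Hence these $\Omega_k$ are null too.

On $\Omega_2$, preservation of measure gives $\mu(\{\varphi x\})\geq\mu(\{x\})$. The two sides have the same law as functions of $x$, so they are equal at every atom. It follows that $\varphi$ is injective on the atoms and permutes the finitely many atoms of each given mass. A cycle of length one or two would have $\kappa=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:value}]
Condition (a) says that each $B^1(E)$ is closed, and (b) says that its complement is closed. These are equivalent under Invariance. If (d) holds, Theorem \ref{thm:main} splits the model into at most two lagged models, and Lemma \ref{lem:lag} gives (a) and (c). If (c) holds, then so does \eqref{eq:rv}. Lemmas \ref{lem:flow} and \ref{lem:lag}(c) then give $\kappa\in\{0,1\}$ a.s., which is (d).

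Finally, suppose that $\Omega_k$ is non-null for some finite $k\geq2$. For almost every $\omega\in\Omega_k$, the supports $P(\omega)$ and $P(\varphi\omega)$ are different sets of $k$ points. Fix a countable algebra of events that separates points. Some member $E$ contains $P(\omega)$ but not $P(\varphi\omega)$, and by countability a single $E$ does so for a non-null set of $\omega$. At these states $\omega\in B^1(E)$, while $t(\omega)$ gives mass $1/k$ to $\varphi\omega\notin B^1(E)$. So (a) fails.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:agree}]
Put $F:=E\cap C$. The event $\{t_i(\cdot,F)>r_i\}$ is disjoint from $F$, so calibration makes it null. The event $\{t_i(\cdot,C)<p\}$ is disjoint from $C$, so calibration gives $t_i(\cdot,C)=0$ a.s.\ on it. By Invariance,
\[
\mu(F)=\int_{B_i^p(C)}t_i(\cdot,F)\,d\mu\le r_i\,\mu(B_i^p(C))\le r_i\,\mu(C)/p .
\]
Thus $r_i\geq p\,\mu(E\mid C)$. The same argument for $E^c$ gives $r_i\le p\,\mu(E\mid C)+1-p$. So $r_1$ and $r_2$ lie in one interval of length $1-p$.
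\end{proof}

\subsection{Examples}

\begin{exl}\label{ex:sample}
For $k=2$, a cyclic permutation of three equally likely states gives Gaifman's model. For $k\geq3$, take Lebesgue measure on $[0,1)$, and put
\[
\varphi\omega:=(k-1)\omega\bmod1,\qquad J(\omega):=1+\lfloor(k-1)\omega\rfloor .
\]
The label records the first digit of $\omega$ in base $k-1$, and $\varphi$ records the remaining digits, so they are independent. The resulting model is calibrated, with $\kappa=1/k$. For $k=3$, the recursion gives $\varphi_2\omega=\varphi^2\omega$ if the first binary digit is $1$, and $\varphi_2\omega=\varphi_2(\varphi\omega)$ otherwise. Hence $\varphi_2\omega=\varphi^{n(\omega)+1}\omega$, as in the Introduction.
\end{exl}

\begin{exl}\label{ex:clock}
Let $\Omega=Z=\mathbb R/\ell\mathbb Z$ with the uniform prior, let $\zeta$ be the identity, and put $\theta_s\omega:=\omega-s$. The type at $\omega$ has a density proportional to $e^{-s}$ at the point $\omega-s$, for $0\le s<\ell$. Every type is equivalent to the prior, and distinct states have distinct types. The model is calibrated and value consistent, and $\kappa\equiv0$.
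\end{exl}

\begin{exl}\label{ex:game}
Two players choose actions in $\mathbb Z/3\mathbb Z$, and $j+1$ beats $j$. A win pays $1$, a loss pays $-2$, and a tie pays $0$. Give both players the type mapping of Example \ref{ex:clock} with $\ell=3\log2$, and let both play $j$ on $[j\log2,(j+1)\log2)$. Each action is a function of the player's type.

At $\omega=j\log2+v$ in this interval, put $\lambda:=e^{-v}\in(\frac12,1]$. A player assigns probabilities $1-6\lambda/7$, $4\lambda/7$, and $2\lambda/7$ to the opponent's actions $j$, $j-1$, and $j+1$. Her own actions $j$, $j-1$, and $j+1$ then have expected payoffs $0$, $2\lambda-2$, and $1-2\lambda$. So she plays a best response at every state. The distribution of play is uniform on the diagonal. It is not a correlated equilibrium, since replacing each $j$ by $j+1$ always wins. The beliefs trace out the Shapley triangle of the best-response dynamics in this game \cite{GH}.
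\end{exl}

\begin{thebibliography}{99}
\bibitem{Aumann} R.~J. Aumann (1987). Correlated equilibrium as an expression of Bayesian rationality. \emph{Econometrica} 55, 1--18.
\bibitem{DekelGul} E.~Dekel and F.~Gul (1997). Rationality and knowledge in game theory. In \emph{Advances in Economics and Econometrics}, vol.~I. Cambridge University Press.
\bibitem{EN} K.-J. Engel and R.~Nagel (2000). \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer.
\bibitem{Fukuda} S.~Fukuda (2019). On the consistency among prior, posteriors, and information sets (extended abstract). \emph{Proceedings of TARK 2019}. arXiv:1907.09104.
\bibitem{Gaifman} H.~Gaifman (1988). A theory of higher order probabilities. In B.~Skyrms and W.~Harper (eds.), \emph{Causation, Chance and Credence}. Kluwer.
\bibitem{Gallow} J.~D. Gallow (2023). Local and global deference. \emph{Philosophical Studies} 180, 2753--2770.
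\bibitem{GH} A.~Gaunersdorfer and J.~Hofbauer (1995). Fictitious play, Shapley polygons, and the replicator equation. \emph{Games and Economic Behavior} 11, 279--303.
\bibitem{Geanakoplos} J.~Geanakoplos (1989). Game theory without partitions, and applications to speculation and consensus. Cowles Foundation Discussion Paper 914.
\bibitem{GHR} P.~Gopalan, L.~Hu, and G.~N. Rothblum (2024). On computationally efficient multi-class calibration. arXiv:2402.07821.
\bibitem{Kallenberg} O.~Kallenberg (2017). \emph{Random Measures, Theory and Applications}. Springer.
\bibitem{MZ} J.-F. Mertens and S.~Zamir (1985). Formulation of Bayesian analysis for games with incomplete information. \emph{International Journal of Game Theory} 14, 1--29.
\bibitem{MS} D.~Monderer and D.~Samet (1989). Approximating common knowledge with common beliefs. \emph{Games and Economic Behavior} 1, 170--190.
\bibitem{Neeman} Z.~Neeman (1996). Approximating agreeing to disagree results with common $p$-beliefs. \emph{Games and Economic Behavior} 12, 162--164.
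\bibitem{Rota} G.-C. Rota (1964). Reynolds operators. \emph{Proceedings of Symposia in Applied Mathematics} 16, 70--83.
\bibitem{Samet} D.~Samet (1999). Bayesianism without learning. \emph{Research in Economics} 53, 227--242.
\bibitem{Stalnaker} R.~Stalnaker (2019). Rational reflection, and the notorious unmarked clock. In \emph{Knowledge and Conditionals}. Oxford University Press.
\bibitem{Weatherson} B.~Weatherson (2026). Deference and infinite frames. \emph{Australasian Journal of Logic} 23(2).
\end{thebibliography}

\end{document}
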